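# Evolution Problems for Primal Lower Nice Functions with Initial Data of Infinite Energy

Claude

*Autonomous unpublished manuscript*

Marcellin and Thibault solved the inclusion $\dot u+\partial f(u)\ni0$ for a primal lower nice function $f$ on a Hilbert space and an initial point $u_0\in\operatorname{dom}f$. We allow $f(u_0)=+\infty$, assuming that the primal lower nice inequality holds with fixed constants near $u_0$. Existence and the smoothing effect persist when $\operatorname{dist}(u_0,\{f\le M\})\sqrt{\log M}$ stays below an explicit constant as $M\to\infty$. The solution is unique among those attaining $u_0$ at a corresponding rate. The logarithmic order is optimal: with a constant ten times larger, existence and uniqueness can both fail. In finite dimensions, every such $u_0$ in the closure of the domain has a unique solution, with no rate condition.

*Keywords:* Differential inclusions, primal lower nice functions, smoothing effect, infinite energy

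*2020 Mathematics Subject Classification:* 34G25, 34A60, 49J52, 47J35

## Introduction

Let $f$ be a proper lower semicontinuous (lsc) function on a real Hilbert space $H$, and consider the problem

$$(P)\qquad \dot u(t)+\partial f(u(t))\ni0\quad\text{for a.e. }t>0,\qquad u(0)=u_0 .$$

For convex $f$, H. Brézis [3] proved that every $u_0$ in the *closure* of $\operatorname{dom}f$ generates a unique solution, which enters $\operatorname{dom}\partial f$ at once. The same holds for functions that are convex up to a square, see [1].

For less convex functions, M. Degiovanni, A. Marino and M. Tosques [5] developed the theory of $\phi$-convexity, and S. Guillaume [6] treated qualified convex composite functions. S. Marcellin and L. Thibault [8, Theorems 2.9 and 3.2] proved existence, uniqueness and smoothing for the primal lower nice (pln) functions of R. A. Poliquin [11], provided $f(u_0)<+\infty$. To our knowledge, the existence theorems that apply to all pln functions require finite initial energy. Rougher data have been reached under other structural assumptions. M. Ôtani [10] and S. Melchionna [9] take data in the interpolation classes of D. Brézis [2] for subordinate perturbations of a convex energy. V. Laschos [7, Section 8.6] reaches infinite energy in a metric setting where the convexity modulus depends on the energy level.

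For a pln function, the defect of convexity has the form $Q+c^{-1}\|v\|$, where $v$ is the subgradient. The comparison estimate for two trajectories therefore contains the exponential of their lengths. The energy controls these lengths, and this control is lost when $f(u_0)=+\infty$.

This paper determines how far the finite energy assumption can be relaxed. The relevant quantity is

$$\Lambda(u_0):=\limsup_{M\to+\infty}\ \operatorname{dist}(u_0,\{f\le M\})\sqrt{\log M},$$

which vanishes on $\operatorname{dom}f$. Suppose that the pln inequality holds near $u_0$ with constants $c,Q$. We prove that if $\Lambda(u_0)<c/10$, then $(P)$ has a solution with the smoothing effect. It is the only solution for which

$$\mu(u):=\limsup_{t\downarrow0}\ \|u(t)-u_0\|\sqrt{\log(1/t)}$$

is less than $3c/5$, a class that contains every absolutely continuous solution. In the other direction, we construct data with $\Lambda(u_0)<c$ that have no solution at all, and data with two solutions satisfying $\mu<c$. So Brézis's theorem is false for pln functions, and the condition on $u_0$ is optimal up to a factor of ten. We also show that some restriction on solutions is needed for uniqueness, even when $u_0$ minimizes $f$. The best constants are not determined.

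The existence proof starts from the finite energy theorem of [8] and the time-weighted energy estimate of [3]. The new step is an iteration over the intervals $[t^9,t]$. Across each of them the distance between two trajectories grows at most by the factor $e$, whereas starting one interval earlier divides the initial error by $3$.

The first section collects preliminary facts. The second contains the local theory, including the finite dimensional case, where the rate conditions disappear. Global solutions are obtained in the third section, and the fourth gives the counterexamples.

## 1. Definitions and preliminary facts

Throughout, $f:H\to\mathbb R\cup\{+\infty\}$ is proper and lsc, $\partial f$ is its proximal subdifferential, and $\partial^0f(x)$ is the element of least norm of $\partial f(x)$. Open and closed balls are written $B(x,r)$ and $B[x,r]$.

**Definition 1.1.** Let $O\subset H$ be open, $c>0$ and $Q\ge0$. We call $f$ *$(c,Q)$-pln on $O$* if

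$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac12\big(Q+c^{-1}\|v\|\big)\|y-x\|^2\tag{1}$$

for all $x,y\in O$ and $v\in\partial f(x)$.

If $f$ is pln at $\bar x$ with constants $s_0,c_0,Q_0$ in the sense of [8, Definition 1.1], then it is $(c_0,Q_0)$-pln on $B(\bar x,s_0)$. Conversely, (1) makes $f$ pln at every point of $O\cap\operatorname{dom}f$. Thus (1) is the hypothesis of [8, Theorem 2.9], and we assume it in Sections 1 and 2.

A *trajectory* on an interval $J$ is a mapping $u:J\to O$, absolutely continuous on compact subintervals, with $-\dot u\in\partial f(u)$ a.e. A *solution of $(P)$ on $[0,T]$* is a continuous mapping with $u(0)=u_0$ that is a trajectory on $]0,T]$. For a trajectory, put

$$\gamma_u:=Q+c^{-1}\|\dot u\|,\qquad \Gamma_u(s,t):=\int_s^t\gamma_u(\tau)\,d\tau .$$

**Proposition 1.2 (from [8, Theorem 2.9, Proposition 2.12, Lemma 1.9]).**

(a) *Each $x\in O\cap\operatorname{dom}f$ is the initial point of a trajectory on some $[0,b]$, $b>0$, satisfying*

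$$f(u(s))-f(u(t))=\int_s^t\|\dot u\|^2\qquad(s\le t).\tag{2}$$

*If $x\in\operatorname{dom}\partial f$, then $\dot u_+(0)=-\partial^0f(x)$.*

(b) *If trajectories $u_n$ on $[a,b]$ converge uniformly to $u:[a,b]\to O\cap\operatorname{dom}f$, and $(\dot u_n)$ is bounded in $L^2$, then $u$ is a trajectory.*

Part (b) is Lemma 1.9 of [8], applied locally in time. The next lemma follows the arguments of the same paper.

**Lemma 1.3.** *Let $u,v$ be trajectories on $J$.*

(a) *For $s\le t$ in $J$,*

$$\|u(t)-v(t)\|\le e^{(\Gamma_u(s,t)+\Gamma_v(s,t))/2}\,\|u(s)-v(s)\|.\tag{3}$$

*At interior points $s\le t$ where $u$ is differentiable, $\|\dot u(t)\|\le e^{\Gamma_u(s,t)}\|\dot u(s)\|$.*

(b) *On every compact subinterval of $J$ not containing $\inf J$, the mappings $u$ and $f\circ u$ are Lipschitz, (2) holds, and $u$ takes values in $\operatorname{dom}\partial f$. At all interior points of $J$, $\dot u_+=-\partial^0f(u)$.*

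(c) *For $y\in O\cap\operatorname{dom}f$, almost everywhere*

$$\tfrac{d}{dt}\|u-y\|^2\le2f(y)-2f(u)+\gamma_u\|u-y\|^2.\tag{4}$$

**Proof.** Inequality (4) is (1). Adding two instances of (1) gives $\frac d{dt}\|u-v\|^2\le(\gamma_u+\gamma_v)\|u-v\|^2$, hence (3). Taking $v=u(\cdot+h)$ and letting $h\downarrow0$ gives the rest of (a).

On a subinterval as in (b), $\dot u$ is therefore bounded. By (1), $f(u(\tau))\le f(u(\sigma))+C|\sigma-\tau|$ for a.e. $\tau$ and all $\sigma$. Lower semicontinuity extends this to all $\tau$, so $f\circ u$ is finite and Lipschitz. Dividing (1) by $\sigma-\tau$, of either sign, gives $(f\circ u)'=-\|\dot u\|^2$ a.e.

Given any $\tau$, choose $\tau_n\to\tau$ at which the inclusion holds and along which $-\dot u(\tau_n)$ converges weakly. Passing to the limit in (1) shows that the weak limit belongs to $\partial f(u(\tau))$. The formula for $\dot u_+$ follows from Proposition 1.2(a) and (3). □

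From now on fix $u_0\in O\cap\overline{\operatorname{dom}f}$. By lower semicontinuity, $f$ is bounded below on some ball $B:=B[u_0,r]\subset O$. Adding a constant to $f$ changes neither $(P)$ nor $\Lambda(u_0)$, so we assume that **$f\ge0$ on $B$**.

**Lemma 1.4.** *Let $x\in B(u_0,r)\cap\operatorname{dom}f$ and $T>0$. There are $b\in\,]0,T]$ and a trajectory $u:[0,b]\to B$ with $u(0)=x$, satisfying (2), such that $b=T$ or $\|u(b)-u_0\|=r$.*

**Proof.** Proposition 1.2(a) and (3) give a maximal trajectory in $B(u_0,r)$ on an interval $[0,b[$ with $b\le T$. By (2), $\dot u\in L^2(0,b;H)$, so $u$ extends to a trajectory on $[0,b]$. Lemma 1.3(b) applies up to $b$. If neither alternative held, $u$ could be continued. □

## 2. Evolution problems with infinite initial energy

For $0<t<1$, and for a trajectory $u$ with values in $B$, set

$$\varrho(t):=\big(\log(1/t)\big)^{-1/2},\qquad \omega_u(t):=\big(\|u(t)-u_0\|^2+2tf(u(t))\big)^{1/2}.$$

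The function $\varrho$ is increasing, and $\varrho(t^9)=\varrho(t)/3$.

Let $\delta(M):=\operatorname{dist}(u_0,\{f\le M\})$ and $M(t):=\varrho(t)^4/t$, so that $\log M(t)\sim\varrho(t)^{-2}$ as $t\downarrow0$. For small $t$, choose $y_t\in B$ with $f(y_t)\le M(t)$ and $\|y_t-u_0\|\le\delta(M(t))+\varrho(t)^2$. Then

$$\|y_t-u_0\|+\sqrt{2tf(y_t)}\le\delta(M(t))+3\varrho(t)^2.\tag{5}$$

Consequently, for every $\lambda>\Lambda(u_0)$ and all small $t$,

$$\|y_t-u_0\|+\sqrt{2tf(y_t)}\le\lambda\varrho(t).\tag{6}$$

We call a pair $(\lambda,T)$ of positive numbers *admissible* if (6) holds on $]0,T]$ and

$$T\le\tfrac12,\qquad QT+10\lambda/c<1,\qquad6\lambda\varrho(T)<r.$$

If $\Lambda(u_0)<\lambda<c/10$, then $(\lambda,T)$ is admissible for all small $T$.

### 2.1. *A priori* estimates of local solutions

**Lemma 2.1.** *Let $u:\,]0,t]\to B$ be a trajectory, $0<s<t$, and $y\in B\cap\operatorname{dom}f$.*

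(a) *The function $W(\tau):=\|u(\tau)-y\|^2+2\tau f(u(\tau))+2\int_s^\tau\sigma\|\dot u(\sigma)\|^2d\sigma$ satisfies*

$$W(\tau)\le e^{\Gamma_u(s,\tau)}\big(W(s)+2\tau f(y)\big)\qquad(s\le\tau\le t).\tag{7}$$

(b) *If $\|u-y\|\le R$ on $[s,t]$, then*

$$\int_s^t\big(1-\sqrt{s/\tau}\big)f(u(\tau))\,d\tau\le(1+Qt)R^2+2tf(y)+\frac{R^4}{4c^2}\log\frac ts.\tag{8}$$

*In particular, if $t\le1$ and $\|u-y\|\le R$ on $[t/4,t]$, then*

$$tf(u(t))\le C,\quad\text{where $C$ depends only on }R,\ f(y),\ c,\ Q.\tag{9}$$

**Proof.** By (2) and (4), $W'\le2f(y)+\gamma_uW$, and Gronwall's lemma gives (7).

For (b), let $\psi(\tau):=1-\sqrt{s/\tau}$. Then $0\le\psi\le1$, $\psi'\ge0$ and $(\tau\psi^2)'=\psi$. By (2) and (4),

$$\big(\psi\|u-y\|^2+\tau\psi^2f(u)\big)'+\psi f(u)\le(\psi'+Q)R^2+2f(y)+c^{-1}R^2\psi\|\dot u\|-\tau\psi^2\|\dot u\|^2 .$$

The last two terms add up to at most $R^4/(4c^2\tau)$. The differentiated expression vanishes at $s$ and is nonnegative at $t$, so (8) follows by integration. For (9), take $s=t/4$, and use $\int_s^t\psi=t/4$ and the monotonicity of $f\circ u$. □

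**Lemma 2.2.** *Let $v$ be a solution of $(P)$. Then:*

(a) $\Lambda(u_0)\le\mu(v)$;

(b) *if $\mu(v)<+\infty$, then $\liminf_{t\downarrow0}\omega_v(t)/\varrho(t)\le\mu(v)$;*

(c) *if $v$ is absolutely continuous up to $t=0$, then $\mu(v)\le2\Lambda(u_0)$.*

**Proof.** We work at times so small that $v$ stays in $B$.

(a) By (9) with a fixed $y$, we have $f(v(t))\le C/t$. Hence $\delta(C/t)\le\|v(t)-u_0\|$, which gives (a).

(b) By (a), inequality (6) holds for some finite $\lambda$. Apply (8) with $s=t^2$, $y=y_t$ and $R=O(\varrho(t))$. Its right side is $O(\varrho(t)^2)$. On $[4t^2,t]$ the weight is at least $1/2$, and $\int_{4t^2}^td\tau/\tau\sim\varrho(t)^{-2}$. So some $\tau\in[4t^2,t]$ satisfies

$$\tau f(v(\tau))=O(\varrho(t)^4)=O(\varrho(\tau)^4).$$

Along these times the energy term of $\omega_v$ is negligible, and (b) follows.

(c) Let $\lambda>\Lambda(u_0)$. By (4), Gronwall's lemma and (6), $\|v(t)-y_t\|\le e^{\Gamma_v(0,t)/2}\lambda\varrho(t)$. Since $\Gamma_v(0,t)\to0$, we obtain $\mu(v)\le2\lambda$. □

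The following lemma is the step that will be iterated.

**Lemma 2.3.** *Let $(\lambda,T)$ be admissible and $t\le T$. Let $u:\,]0,t]\to B$ be a trajectory with $\omega_u(t^9)\le6\lambda\varrho(t^9)$. Then*

$$\omega_u(t)\le6\lambda\varrho(t),\qquad\Gamma_u(t^9,t)<1,$$

$$\int_{t^9}^t\|\dot u\|\le10\lambda,\qquad2\int_{t^9}^t\tau\|\dot u\|^2d\tau\le25\lambda^2\varrho(t)^2.\tag{10}$$

**Proof.** Use Lemma 2.1(a) with $s=t^9$ and $y=y_t$. Since $\omega_u(s)\le2\lambda\varrho(t)$, the triangle inequality in $H\times\mathbb R$ and (6) give

$$\big(W(s)+2tf(y)\big)^{1/2}\le\omega_u(s)+\|y-u_0\|+\sqrt{2tf(y)}\le3\lambda\varrho(t).$$

Let $\tau\in[s,t]$ satisfy $\Gamma_u(s,\tau)\le1$. As $9e<25$, (7) yields $W(\tau)\le25\lambda^2\varrho(t)^2$. By the Cauchy–Schwarz inequality,

$$\int_s^\tau\|\dot u\|\le\Big(\log\frac ts\Big)^{1/2}\Big(\frac{W(\tau)}2\Big)^{1/2}\le\frac{\sqrt8}{\varrho(t)}\cdot\frac{5\lambda\varrho(t)}{\sqrt2}=10\lambda .$$

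Thus $\Gamma_u(s,\tau)\le QT+10\lambda/c<1$. By continuity, $\Gamma_u(s,\cdot)$ never reaches $1$ on $[s,t]$, so all these bounds hold at $\tau=t$. Finally, $\omega_u(t)\le W(t)^{1/2}+\|y-u_0\|\le6\lambda\varrho(t)$. □

### 2.2. Local existence and uniqueness for $(P)$

**Theorem 2.4 (Existence and smoothing from infinite energy).** *Let $f$ be proper, lsc and $(c,Q)$-pln on $O$. Let $u_0\in O\cap\overline{\operatorname{dom}f}$ satisfy*

$$\Lambda:=\Lambda(u_0)<c/10.$$

*Then $(P)$ has a solution $u$ on some interval $[0,T]$, with $\Lambda\le\mu(u)\le6\Lambda$. Every solution $v$ with $\mu(v)<3c/5$, and in particular every absolutely continuous solution, agrees with $u$ on their common interval. Moreover:*

1. *$u(t)\in\operatorname{dom}\partial f$ for all $t\in\,]0,T]$, and $\dot u_+(t)=-\partial^0f(u(t))$ for all $t\in\,]0,T[$. On each $[s,T]$ with $s>0$, the mappings $u$ and $f\circ u$ are Lipschitz and (2) holds.*

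2. *One has*
$$\limsup_{t\downarrow0}\frac{tf(u(t))}{\varrho(t)^2}\le18\Lambda^2,\qquad\limsup_{t\downarrow0}\frac{t\|\partial^0f(u(t))\|}{\varrho(t)}\le14\Lambda.$$

3. *If $\delta(M)=O((\log M)^{-\alpha})$ for some $\alpha>1/2$, then $u$ is absolutely continuous on $[0,T]$.*

**Proof.** Fix an admissible pair $(\lambda,T)$ with $\Lambda<\lambda<c/10$. Put $t_n:=T^{9^n}$, so that $\varrho(t_n)=3^{-n}\varrho(T)$.

• **Existence**

∗ *Approximate solutions.* Let $u_n:[0,b]\to B$ be given by Lemma 1.4 with initial point $y:=y_{t_n}$. By (2), $\|u_n(t)-y\|^2\le t\,(f(y)-f(u_n(t)))$. Hence $\|u_n(t)-y\|^2+2tf(u_n(t))\le2tf(y)$, and (6) gives

$$\omega_{u_n}(t)\le\lambda\varrho(t_n)\qquad\text{for }t\le\min(t_n,b).\tag{11}$$

We claim that

$$\omega_{u_n}(t)\le6\lambda\varrho(t)\qquad\text{for }t_{n+1}\le t\le b.\tag{12}$$

For $t\in[t_{n+1},t_n]$ this follows from (11), because $\varrho(t_n)\le3\varrho(t)$. Lemma 2.3 carries it successively to $[t_n,t_{n-1}],\dots,[t_1,t_0]$, as long as $t\le b$. In particular $\|u_n(b)-u_0\|<r$, so $b=T$.

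∗ *Convergence.* By (11) and (12), $\|u_n-u_{n+1}\|\le7\lambda\varrho(t_n)$ on $[0,t_n]$. By Lemma 2.3, both $\Gamma_{u_n}(t_n,T)$ and $\Gamma_{u_{n+1}}(t_n,T)$ are at most $n$. Therefore (3) gives

$$\sup_{[0,T]}\|u_n-u_{n+1}\|\le7\lambda\varrho(T)\,(e/3)^n .$$

So $u_n$ converges uniformly to a continuous mapping $u:[0,T]\to B$ with $u(0)=u_0$. By lower semicontinuity,

$$\omega_u(t)\le6\lambda\varrho(t)\qquad(0<t\le T).\tag{13}$$

For $s>0$, (12) bounds $f(u_n(s))$ for large $n$, and (2) then bounds $\dot u_n$ in $L^2(s,T;H)$. By Proposition 1.2(b), $u$ solves $(P)$. We denote this solution by $u^\lambda$.

• **Uniqueness**

Let $v$ be a solution with $\mu(v)<6\lambda$, and choose $T'\le T$ with $v([0,T'])\subset B$. Lemma 2.2(b) provides times $s_i\downarrow0$ in $]0,T']$ with $\omega_v(s_i)\le6\lambda\varrho(s_i)$. By (13), $u^\lambda$ satisfies the same inequality.

Let $n_i$ be the largest integer such that $\sigma_i:=s_i^{\,9^{-n_i}}\le T'$. Then $\sigma_i>T'^{\,9}$ and $n_i\to\infty$. Applying Lemma 2.3 $n_i$ times to each solution shows that $\Gamma_v(s_i,\sigma_i)$ and $\Gamma_{u^\lambda}(s_i,\sigma_i)$ are at most $n_i$. By (3), on $[s_i,T'^{\,9}]$,

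$$\|u^\lambda-v\|\le12\lambda e^{n_i}\varrho(s_i)\le12\lambda\varrho(T')(e/3)^{n_i}\longrightarrow0 .$$

Thus $v=u^\lambda$ near $0$, and by (3) on their common interval.

Any two solutions with $\mu<3c/5$ agree near $0$ with $u^\lambda$ when $\lambda$ is close enough to $c/10$. Hence they agree with each other. This applies to all the $u^\lambda$, by (13), and to absolutely continuous solutions, by Lemma 2.2(c). In particular, (13) holds near $0$ for every $\lambda>\Lambda$. Together with Lemma 2.2(a), this gives $\Lambda\le\mu(u)\le6\Lambda$ and the first estimate in 2.

• **Regularity**

Assertion 1 is Lemma 1.3(b). By Lemmas 1.3(a) and 2.3, $\|\dot u(t)\|\le e\|\dot u(\tau)\|$ for a.e. $t$ and a.e. $\tau\in[t^9,t]$. So (10) gives

$$(t^2-t^{18})\|\dot u(t)\|^2\le25e^2\lambda^2\varrho(t)^2 .$$

Since $t\le1/2$, we get $\|\dot u(t)\|\le14\lambda\varrho(t)/t$ a.e. This continuous bound passes to the right derivative at every point. Letting $\lambda\downarrow\Lambda$ completes 2.

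For 3, we may assume $\alpha\le1$. By (5), there is $C$ such that $(C\varrho(t)^{2\alpha-1},t)$ is admissible for all small $t$. The solution built from this pair is $u$, by uniqueness. Hence (10) gives $\int_{t_{n+1}}^{t_n}\|\dot u\|=O(3^{-n(2\alpha-1)})$, which is summable. □

**Remark 2.5.** If $u_0\in\operatorname{dom}f$, then $\delta(M)=0$ for large $M$, and $u$ is the solution of [8, Theorem 2.9].

To see the gain, let $f(x)=\frac12\|A^{1/2}F(x)\|^2$, where $A\ge0$ is self-adjoint and $F$ is a bi-Lipschitz diffeomorphism of $H$ with Lipschitz derivative. The chain rule gives (1) on $H$. Finite energy means $F(u_0)\in\operatorname{dom}A^{1/2}$. Spectral truncation shows that $\Lambda(u_0)=0$ as soon as $F(u_0)\in\operatorname{dom}\sqrt{\log(2+A)}$.

### 2.3. The finite dimensional case

We use a theorem of A. Daniilidis, R. Deville and E. Durand-Cartagena, stated here with time reversed.

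**Proposition 2.6 (from [4, Theorem 3.5, Remark 3.6]).** *Let $\nu:=1/(2N+2)$. There is $C_N\ge1$ such that every continuous curve $U:[a,b]\to\mathbb R^N$ satisfying*

$$\|U(\sigma)-U(\tau')\|\le\|U(\sigma)-U(\tau)\|+\nu\|U(\tau')-U(\tau)\|\qquad(\tau\le\tau'\le\sigma)$$

*has length at most $C_N\operatorname{diam}U([a,b])$.*

**Lemma 2.7.** *If $\dim H<\infty$ and $r$ is small enough, then every trajectory $u:\,]0,b]\to B$ with $b\le r$ satisfies $\Gamma_u(0,b)\le1$.*

**Proof.** Put $N:=\dim H+1$, $K:=Q+c^{-1}$ and $D_*:=3C_N$. Take $r$ with $3Kr\le\nu/(6D_*)$. Fix $s\in\,]0,b[$. The curve $U(t):=(u(t),t)$ is Lipschitz on $[s,b]$. Write $\ell(\tau,\sigma)$ for its length on $[\tau,\sigma]$. For a compact interval $J\subset[s,b]$, set

$$\varepsilon(J):=K\operatorname{diam}U(J)\le\frac{\nu}{6D_*},\qquad D(J):=\sup_{\tau<\sigma\text{ in }J}\frac{\ell(\tau,\sigma)}{\|U(\sigma)-U(\tau)\|}\le\operatorname{Lip}U .$$

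Since $f\circ u$ is nonincreasing and $\gamma_u\le K\|\dot U\|$, inequality (1) gives

$$\langle\dot U(\tau),U(\sigma)-U(\tau)\rangle\ge-K\|\dot U(\tau)\|\,\|U(\sigma)-U(\tau)\|^2$$

for a.e. $\tau$ and all $\sigma\ge\tau$. Integrating the derivative of $\|U(\sigma)-U(\cdot)\|$, we find, for $\tau\le\tau'\le\sigma$ in $J$,

$$\|U(\sigma)-U(\tau')\|\le\|U(\sigma)-U(\tau)\|+\varepsilon(J)\,\ell(\tau,\tau').\tag{14}$$

Suppose $\varepsilon(J)D(J)\le\nu$. Then Proposition 2.6 applies on every $[\tau,\sigma]\subset J$, and (14) gives $\operatorname{diam}U([\tau,\sigma])\le2(1+\nu)\|U(\sigma)-U(\tau)\|$. So $D(J)\le D_*$. This covers all sufficiently short intervals.

Now suppose that $D\le D_*$ on both halves of $J$. For $\tau,\sigma$ on opposite sides of the midpoint $m$, (14) gives

$$\ell(\tau,\sigma)\le D_*\big(\|U(\sigma)-U(\tau)\|+2\|U(\sigma)-U(m)\|\big)\le3D_*\|U(\sigma)-U(\tau)\|+\tfrac12\ell(\tau,\sigma).$$

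Thus $D(J)\le6D_*$. Then $\varepsilon(J)D(J)\le\nu$, and so $D(J)\le D_*$. By induction over dyadic subintervals, $D([s,b])\le D_*$. Therefore $\Gamma_u(s,b)\le K\ell(s,b)\le3KrD_*\le1$, and we let $s\downarrow0$. □

**Theorem 2.8.** *Let $\dim H<\infty$, let $f$ be proper, lsc and $(c,Q)$-pln on $O$, and let $u_0\in O\cap\overline{\operatorname{dom}f}$. There is $T>0$ such that every $x\in\overline{\operatorname{dom}f}$ near $u_0$ is the initial point of exactly one solution $u_x$ on $[0,T]$. This solution is absolutely continuous and satisfies assertion 1 of Theorem 2.4. Moreover, $\|u_x(t)-u_{x'}(t)\|\le e\|x-x'\|$.*

**Proof.** Take $r$ as in Lemma 2.7. Choose $y\in B(u_0,r/8)\cap\operatorname{dom}f$, and $T\le r$ with $2Tf(y)\le r^2/16$. For $x\in B(u_0,r/8)\cap\operatorname{dom}f$, let $u_x$ be given by Lemma 1.4. Lemma 2.7 and (7), with $s\downarrow0$, give

$$\|u_x(t)-y\|^2+2tf(u_x(t))\le er^2/8 .$$

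Hence $u_x$ stays in $B(u_0,r)$ and exists on $[0,T]$. The Lipschitz estimate follows from (3).

For $x\in B(u_0,r/8)\cap\overline{\operatorname{dom}f}$, define $u_x$ as the resulting uniform limit. It is a solution by the displayed bound, (2) and Proposition 1.2(b). By Lemma 2.7, every solution starting at $x$ is absolutely continuous up to $0$, so (3) gives uniqueness. Regularity follows from Lemma 1.3(b). □

## 3. Global solutions

**Theorem 3.1.** *Let $f$ be proper, lsc and pln at each point of its domain, with $f\ge-a(1+\|\cdot\|)$ for some $a>0$. Let $f$ be $(c,Q)$-pln on a neighborhood of $u_0\in\overline{\operatorname{dom}f}$, and let $\Lambda(u_0)<c/10$. Then there is exactly one continuous mapping $u:[0,+\infty[\,\to H$ that satisfies $(P)$, is locally absolutely continuous on $]0,+\infty[$ with values in $\operatorname{dom}f$ there, and has $\mu(u)<3c/5$.*

*If $\dim H<\infty$, the statement holds with the conditions on $\Lambda$ and $\mu$ deleted.*

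**Proof.** Under the assumptions of the first sentence, [8, Theorem 3.2] gives, from any point of $\operatorname{dom}f$ and any initial time, a unique global locally absolutely continuous solution with values in $\operatorname{dom}f$. Use it to continue the solution of Theorem 2.4 or 2.8 from a positive time. Two mappings as in the statement agree near $0$ by those theorems, and afterwards by the uniqueness just quoted. □

## 4. Optimality of the logarithmic condition

**Theorem 4.1.** *Let $H$ be separable and infinite dimensional. Each of the following occurs for some $c>0$, some point $u_0$, and some lsc function $f\ge0$ that has dense domain and is $(c,0)$-pln on all of $H$.*

(a) *$\Lambda(u_0)<c$, and $(P)$ has two solutions with $\mu<c$ that differ at every $t>0$.*

(b) *$\Lambda(u_0)<c$, and $(P)$ has no solution on any interval $[0,T]$, $T>0$.*

(c) *$u_0$ is a global minimizer of $f$, and $(P)$ has a nonconstant solution.*

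The three examples come from one construction. Let $Z$ be a Hilbert space. Let $h_k:Z\to[0,+\infty[$, $k\ge1$, be differentiable with $\beta$-Lipschitz gradients. On $\ell^2\times Z$ define

$$f(x,z):=\sum_{k\ge1}2^k\big[x_k^++(x_k-h_k(z))^+\big].\tag{15}$$

This function is nonnegative and lsc, and it is finite when $x$ has finite support. Its $k$-th term is convex in $x_k$, with subgradients $p_k$ given by

$$p_k=0\ \text{ if }x_k<0,\qquad p_k=2^k\ \text{ if }0<x_k<h_k(z),\qquad p_k=2^{k+1}\ \text{ if }x_k>h_k(z),\tag{16}$$

where the jumps are filled in by intervals. Put $m_k:=(p_k-2^k)^+$, so that $m_k\le\min(2^k,p_k/2)$.

**Lemma 4.2.** *A vector $(p,\zeta)\in\ell^2\times Z$ belongs to $\partial f(x,z)$ if and only if (16) holds for all $k$ and $\zeta=-\sum_km_k\nabla h_k(z)$. The function $f$ is $(1/\beta,0)$-pln on the whole space.*

**Proof.** Let $p\in\ell^2$ satisfy (16) at $(x,z)$. The set $J:=\{k:p_k\ge2^k\}$ is finite. Define

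$$G(x',z'):=\langle p,x'\rangle-\sum_{k\in J}m_kh_k(z').$$

The conjugate of the $k$-th term of (15) with respect to $x_k$ takes the value $m_kh_k$ at $p_k$. By the Fenchel–Young inequality, $f\ge G$, with equality wherever (16) holds for this $p$. In particular $\nabla G(x,z)\in\partial f(x,z)$, which proves sufficiency.

Conversely, let $(p,\zeta)\in\partial f(x,z)$. Varying one coordinate at a time gives (16). For $z'$ near $z$, put $x_k(z'):=h_k(z')$ if $k\in J$ and $x_k=h_k(z)$, and $x_k(z'):=x_k$ otherwise. Then (16) still holds at $(x(z'),z')$, so $f=G$ there. Also $\|x(z')-x\|=O(\|z'-z\|)$. The proximal inequality becomes

$$\langle\zeta,z'-z\rangle\le-\sum_km_k\big(h_k(z')-h_k(z)\big)+O(\|z'-z\|^2),$$

which identifies $\zeta$.

Finally, $G$ differs from its linearization at $(x,z)$ by at most $\frac\beta2(\sum_km_k)\|z'-z\|^2$. If some $m_k$ is positive and $n$ is the largest such index, then $\sum_km_k\le m_n+\sum_{k<n}2^k\le p_n\le\|p\|$. This proves (1). □

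The inclusion in $(P)$ therefore reads

$$\dot x_k=-p_k,\qquad\dot z=\sum_km_k\nabla h_k(z).\tag{17}$$

**Proof of Theorem 4.1.**

• **(a) Two solutions**

Take $Z=\mathbb R$ and $h_k(z)=z^2/2$, so that $c=1$. Put $a:=0.55$ and $s_k:=a/(k2^k)$. For $t>0$ define

$$z(t):=\exp\Big(-\sum_k2^k(s_k-t)^+\Big).$$

This function is positive and nondecreasing, and $\dot z=z\sum_{s_k>t}2^k$ a.e. Moreover $z(s_n)\le e^{2a}n^{-a}$, so we set $z(0):=0$. Let

$$d_k:=2^{k+1}s_k+\tfrac12z(s_k)^2=\frac{1.1+o(1)}k,\qquad x_k(t):=\begin{cases}d_k-2^{k+1}t,&t\le s_k,\\ \big(\tfrac12z(s_k)^2-2^k(t-s_k)\big)^+,&t\ge s_k.\end{cases}$$

We have $x_k>z^2/2$ before $s_k$ and $x_k<z^2/2$ after $s_k$. Hence both $(x,z)$ and $(x,-z)$ satisfy (16) and (17). Beyond any positive time only finitely many $x_k$ are nonzero, so both are locally Lipschitz for $t>0$.

Let $u_0:=(d,0)$. For $s_{n+1}\le t\le s_n$,

$$\|(x(t),\pm z(t))-u_0\|^2\le\sum_{k>n}d_k^2+\sum_{k\le n}4^{k+1}s_n^2+z(s_n)^2=\frac{1.21+o(1)}n,$$

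while $\log(1/t)\sim n\log2$. Both mappings thus solve $(P)$, with $\mu\le1.1\sqrt{\log2}<0.92$. Lemma 2.2(a) gives the same bound for $\Lambda(u_0)$.

• **(b) No solution**

The idea, a forcing term that switches off once the solution is large, comes from J. A. Yorke's example [12] of a continuous differential equation without solutions.

∗ *Construction.* Let $Z$ have the orthonormal basis $(\mathbf e_j)_{j\ge0}$, and let $P_j$ be the projection onto the coordinates $i\ge j$. Put $I_j:=\{k:2^j\le k<2^{j+1}\}$ and $r_j:=0.7^j$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1/4]$ and to $0$ on $[1,+\infty[$.

The functions $S_j(z):=\chi(\|P_jz\|^2)z_j$ satisfy $|S_j|\le1$, and their second derivatives are bounded uniformly in $j$. For $k\in I_j$ set

$$h_k(z):=\tfrac12\|P_jz\|^2+\varepsilon r_j^2\big(1+S_j(z/r_j)\big)\ge0 .$$

For a small fixed $\varepsilon\in\,]0,1/4]$, we may take $\beta=1.01$, and

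$$\nabla h_k(z)=\alpha_j(z)P_jz+\varepsilon r_j\,\chi(\|P_jz\|^2/r_j^2)\,\mathbf e_j,\qquad0.99\le\alpha_j\le1.01 .$$

Let $u_0:=(d,0)$ with $d_k:=1.1/k$. Truncating $d$ after $n$ terms gives $\delta(2^{n+3})\le1.1/\sqrt n$. Hence $\Lambda(u_0)\le1.1\sqrt{\log2}<1/1.01=c$.

∗ *Properties of a solution.* Suppose that $(x,z)$ solves $(P)$ on $[0,T]$. By (16) and (17), each $x_k$ is nonincreasing and nonnegative. Therefore $\int_0^Tm_k\le d_k/2$. With $M_j:=\sum_{k\in I_j}m_k\le2^{2^{j+1}}$ and $R_j:=\|P_jz\|$, we have

$$\dot z_i=\Big(\sum_{j\le i}\alpha_jM_j\Big)z_i+\varepsilon r_iM_i\,\chi(R_i^2/r_i^2),\qquad z_i(0)=0.\tag{18}$$

For each $i$ the coefficients are bounded and nonnegative. So every $z_i$, and hence every $R_j$, is nonnegative and nondecreasing.

Put $T_j:=d_{2^j}2^{-2^j}$ and, for $j$ so large that $T_j\le T$, put $b_j:=R_j(T_j)/r_j$. The bound on $M_j$ gives

$$\int_0^{T_{j+1}}M_j\le d_{2^{j+1}},\qquad\int_0^{T_{j+2}}M_j\le2^{-2^{j+1}}.\tag{19}$$

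∗ *One has $b_j\ge3$ for all large $j$.* Suppose $b_j<3$. For $k\in I_j$, we then have $h_k(z)\le5r_j^2$ on $[0,T_j]$. Since $x_k(t)\ge d_k-2^{k+1}t$, it follows that $m_k=2^k$ for a.e. $t<2^{-k-1}(d_k-5r_j^2)$. This last time is at most $T_j$. Sum over $I_j$, using (19) and $\sum_{k\in I_j}1/k\ge\log2$. For $j$ beyond a fixed index $j_0$, we obtain

$$\int_{T_{j+1}}^{T_j}M_j\ge0.55\log2-2.5\,(0.98)^j-d_{2^{j+1}}\ge0.38.\tag{20}$$

By (18), $\dot z_i\ge0.99M_jz_i$ for $i>j$. Thus

$$b_j\ge0.7\,e^{0.99\cdot0.38}\,b_{j+1}\ge1.01\,b_{j+1}.$$

So if $b_j<3$ for one $j\ge j_0$, then $b_i<3$ for all $i\ge j$, and $b_i\to0$. But once $b_i\le1/2$, the cutoff in (18) equals $1$ on $[0,T_i]$, and (20) gives $b_i\ge z_i(T_i)/r_i\ge0.38\,\varepsilon$. This is impossible.

∗ *Contradiction.* For $j\ge j_0$ and $t\ge T_{j+2}$, we now have $R_j(t)\ge R_{j+2}(T_{j+2})\ge3r_{j+2}>r_j$. So the forcing term in the equation for $z_j$ vanishes after $T_{j+2}$. By (18), (19) and Gronwall's lemma,

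$$z_j(T)\le2^{-2^{j+1}}\exp\Big(1.01\sum_{k<2^{j+1}}d_k/2\Big)\le e^{j+1}2^{-2^{j+1}}.$$

Hence $R_j(T)=o(r_j)$, which contradicts $b_j\ge3$.

• **(c) A solution leaving a minimizer**

∗ *Construction.* Keep $Z$ and $I_j$ from (b). Now put $r_j:=2^{-j/2}$, $L:=100$ and $\Theta:=L^3/4$. For $k\in I_j$ define

$$g_k:=(2^{j+1}-k)2^{-j}\Theta r_j,\qquad h_k(z):=\tfrac12\big((z_j-g_k+2Lr_j)^+\big)^2,\qquad\xi_k:=\tfrac12r_jz_{j+1}-x_k .$$

The map $(x,z)\mapsto(\xi,z)$ is a bounded linear involution. So $\tilde f(x,z):=f(\xi,z)$ has dense domain and is $(c,0)$-pln for some $c>0$. Also $\tilde f\ge0=\tilde f(0)$. The trajectories of $\tilde f$ satisfy (16) with $\xi_k$ in place of $x_k$, and, with $I_{-1}:=\emptyset$,

$$\dot x_k=p_k,\qquad\dot z_j=\sum_{k\in I_j}m_k(z_j-g_k+2Lr_j)^+-\tfrac12r_{j-1}\sum_{k\in I_{j-1}}p_k.\tag{21}$$

For $n>12$, let $u_n=(x,z)$ start at $(0,\Theta r_n\mathbf e_n)\in\operatorname{dom}\tilde f$. It exists on $[0,1]$ by (2) and Lemma 1.4, applied in a large ball.

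∗ *Upper bounds.* Let $\bar z_j(t):=\max_{[0,t]}z_j$. Since $\dot x_k=0$ where $\xi_k<0$, we have $0\le x_k\le\frac12r_j\bar z_{j+1}$ for $k\in I_j$. The integral over $[0,t]$ of the term subtracted in (21) is thus at most $\bar z_j(t)/4$. It follows that

$$z_j\ge\tfrac34\bar z_j\ge0.\tag{22}$$

Let $q_j:=\bar z_j(1)/r_j$. Almost everywhere, $\dot z_j>0$ requires $h_k(z)\le\xi_k$ for some $k\in I_j$, and then $z_j\le(\Theta+\sqrt{q_{j+1}})r_j$. So $q_j\le\Theta+\sqrt{q_{j+1}}$. If some $q_j>2\Theta$, then $q_{i+1}\ge q_i^2/4\ge2q_i$ for all $i\ge j$, contrary to the boundedness of $u_n$.

Hence all the $u_n$ take values in the compact set defined by $0\le z_j\le2\Theta r_j$ and $0\le x_k\le2\Theta/k$.

∗ *Lower bounds.* Put $s_k:=L^22^{-j-k}$ for $k\in I_j$, so that $s_{k+1}\le s_k/2$. We show by descending induction that

$$\bar z_j(s_{2^j})\ge\Theta r_j\qquad(12\le j\le n).\tag{23}$$

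This is clear for $j=n$. Assume it for $j+1$, and let $k\in I_j$. On $[s_{k+1},s_k]$, (22) gives

$$\xi_k\ge\tfrac38\Theta r_jr_{j+1}-2^{k+1}s_k\ge(\Theta/4-2L^2)r_j^2>2L^2r_j^2 .$$

At almost every time of this interval at which $g_k-Lr_j\le z_j\le g_k$, we therefore have $\xi_k>h_k(z)$, so $m_k=2^k$, and

$$\dot z_j\ge2^kr_j(L-\sqrt2)\ge2^{k-1}Lr_j .$$

Over a time $s_k/2$, this speed covers the distance $2^{-j}\Theta r_j$, which is less than $Lr_j$ because $j\ge12$. Consequently,

$$z_j(s_{k+1})\ge g_k-2^{-j}\Theta r_j\quad\Longrightarrow\quad z_j(s_k)\ge g_k .$$

For the largest $k\in I_j$, the premise reads $z_j\ge0$. For the other indices, it is the conclusion for $k+1$. Descending to $k=2^j$ proves (23).

∗ *Passage to the limit.* By (21), each coordinate of $u_n$ is Lipschitz uniformly in $n$. As the values lie in a fixed compact set, a subsequence converges uniformly to a continuous $u$ with $u(0)=0$. By (9) with $y=0$, $\tilde f(u_n(t))\le C/t$. So (2) and Proposition 1.2(b) show that $u$ solves $(P)$ for $\tilde f$. It is nonconstant by (23) with $j=12$. □

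**Remark 4.3.** Let $\theta$ be the supremum of the numbers $\theta'$ such that $\Lambda(u_0)<\theta'c$ guarantees a local solution for all $(c,Q)$-pln functions on all Hilbert spaces. Theorems 2.4 and 4.1 give $1/10\le\theta<1$. In particular, $\delta(M)=o((\log M)^{-1/2})$ always suffices, and $\delta(M)=O((\log M)^{-1/2})$ does not.
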